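\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\mean}{mean}

\title{Quantum Bandits with Knapsacks Have Cube-Root Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with knapsacks (BwK), a learner pulls arms with random rewards and random resource consumption until a budget runs out. With $m$ arms, horizon $T$, and budgets proportional to $T$, the classical minimax regret is $\tilde\Theta(\sqrt{mT})$. The quantum algorithm of Su, Yang, Huang, Li, and Ye has the same worst-case rate, and they asked for the true quantum limit. We show that it is $\tilde\Theta(m+(mT)^{1/3})$ for every fixed number $d\ge10$ of resources. Regret is measured against the optimal dynamic policy, and every pull is charged a random consumption. The upper bound holds for every fixed $d$, with no assumption on gaps, degeneracy, or support size, and it extends to arbitrary budgets. It lies below the gap between the optimal policy and the linear programming relaxation, so we compare with that policy directly. The lower bound holds even if every outcome is observed, and its cube-root term holds even if the consumption distributions are known. Thus quantum oracles give a polynomial improvement in worst-case regret, but the logarithmic regret of quantum multi-armed bandits does not survive knapsack constraints.
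\end{abstract}

\section{Introduction}

Bandits with knapsacks \cite{BKS} is the standard model for learning under supply constraints. Each pull of one of $m$ arms earns a random reward and consumes random amounts of $d$ resources. Play ends after $T$ rounds, or earlier if a resource exceeds its budget $B$. The benchmark $\OPT$ is the expected reward of the best adaptive policy that knows all distributions. When $B=\Theta(T)$, the optimal classical regret is $\tilde\Theta(\sqrt{mT})$. Logarithmic bounds are known under further assumptions on the instance \cite{SS,LSY}.

With quantum access to the arms, $n$ queries determine a mean to accuracy about $1/n$. Wan et al.~\cite{Wan} used this to obtain $\cO(m\log T)$ worst-case regret without constraints. Liu, Li, and Lui \cite{LLL} showed that the exact rate is $\Theta(m\log(1+T/m))$. Polylogarithmic regret is also possible when the constraints concern only means \cite{ZWL}. It has been claimed as well for a version of BwK in which a coherent query is charged its \emph{expected} consumption \cite[Section 10.30.27]{Senge}.

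Quantum BwK was introduced by Su et al.~\cite{Su}, the work closest to ours. Their problem-independent algorithm removes the classical regret term that comes from estimating rewards. The term $\LP\sqrt{m/B}$ remains, where $\LP$ is the value of the linear programming (LP) relaxation. They ask for the quantum lower bound on regret.

There is a basic obstacle to improving their rate. The analyses in \cite{BKS,Su} compare the learner with $\LP$, which can exceed $\OPT$ by $\Theta(\sqrt T)$. One arm with reward $1$, Bernoulli$(1/2)$ consumption, and $B=T/2$ is an example. An algorithm with regret $o(\sqrt T)$ must therefore manage the fluctuations of the inventory almost as well as the optimal dynamic program does, and it must learn to do so within a single run.

\paragraph{Main results}
We determine the minimax regret of quantum BwK up to logarithmic factors. Fix $d\ge10$ and $b=B/T\le1/2$, and let $2\le m\le B$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax regret is
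\begin{equation}
\tilde\Theta\big(m+(mT)^{1/3}\big).
\end{equation}
Theorem~\ref{thm:general} treats arbitrary budgets, and Table~\ref{tab} compares it with earlier bounds. For fixed $d$ and $\LP\ge B$, it reduces the relative regret from $\sqrt{m/B}$ to $m/B+m^{1/3}/B^{2/3}$. Our dependence on $d$ is polynomial, while that of \cite{BKS,Su} is logarithmic.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Reference}&\textbf{Setting}&\textbf{Regret}\\
\midrule
\cite{BKS}&Classical&$\tO\big(\sqrt{m\,\LP}+L\sqrt{mB}+m\big)$\\
\cite{Su}&Quantum&$\tO\big(L\sqrt{mB}+m\big)$\\
Theorem~\ref{thm:general}&Quantum&$\tO\big((1+L)(m+(mB)^{1/3})\big)$\\
Theorem~\ref{thm:lower}&Quantum, $d\ge10$, $1\le L\le2$&$\Omega\big(m+(mB)^{1/3}\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret for fixed $d$, with $L=\LP/B$. Throughout, $\tO$ hides factors polylogarithmic in $m$, $d$, and $T$.}
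\label{tab}
\end{table}

\paragraph{Techniques}
The exponent comes from a balance. Exploring for $n$ rounds gives accuracy about $m/n$, which costs $mT/n$ over the horizon. It also adds noise of size $\sqrt n$ to the inventory, and no estimator removes that noise. The two costs agree at $(mT)^{1/3}$.

For the upper bound, we show that two moments of the consumption suffice to plan at this accuracy. We pull arms in blocks of length $k$. By Zhai's central limit theorem \cite{Zhai}, moments known to accuracy $1/k$ determine the law of a block sum up to Wasserstein distance $\tO(d)$. Adding this error over the $T/k$ blocks would cost too much. We instead use robust dynamic programming \cite{Iyengar,NE} with Wasserstein uncertainty sets \cite{Yang}, and simulate the optimal policy against the worst-case transition law. The errors then form a martingale and total only $\tO(d\sqrt{T/k})$. Blocks have been used before to approximate adaptive knapsack policies \cite{BGK}. Our exploration phase combines the elimination of mixtures in \cite{BKS} with an optimal design, as in phased elimination for linear bandits \cite{LS,LLL}.

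For the lower bound, we must show that an adaptive learner cannot undo the noise of exploration. We build an instance that amounts to stopping a three-dimensional random walk. Its rewards are set at the break-even point, which is a Gittins index \cite{Gittins}. A restart argument, in the spirit of \cite{KV}, and the transience of the walk show that a good policy must either stop early or continue for $\Omega(T)$ steps. The learner has to make this choice before quantum queries can tell which option is better.

\section{Preliminaries}

\subsection{Model and setup}

\paragraph{Problem formulation}
Arm $i\in[m]$ has an unknown, finitely supported distribution over outcomes. An outcome consists of a reward in $[0,1]$ and a consumption vector in $[0,1]^d$. We write $r_i$ for the mean reward, $P_i$ for the law of the consumption, and $\bm C_i$ for its mean. The $\bm C_i$ are the columns of the matrix $\bm C$.

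Every resource has budget $B\in[1,T]$, where $T\ge2$. As in \cite{BKS,Su}, the first resource is time, and each pull consumes $b=B/T$ units of it. Each pull draws a fresh outcome. The game ends at the first pull that takes some resource above $B$, and that pull earns nothing.

We use ``arm $0$'' to mean that no pull is made. This adds no power, because a policy that has finished early can spend its remaining rounds arbitrarily without losing reward. Vector inequalities are coordinatewise.

\paragraph{Benchmarks}
Let $\REW$ be the learner's expected reward. Let $\OPT$ be the largest expected reward of a policy that knows the distributions and observes every outcome. The regret is $\OPT-\REW$. The LP relaxation is
\[
\LP=\max\{\bm r^\top\bm\xi:\ \bm C\bm\xi\le B\one,\ \bm\xi\ge0\}.
\]

Our first upper bound holds against a slightly stronger benchmark, $\OPT^+$. Consider policies that know the distributions, make at most $T$ pulls, and surely consume at most $B+3m$ of each resource. Then $\OPT^+$ is the largest expected reward of such a policy, with all of its pulls counted. Since an optimal policy for the original game consumes at most $B+1$, we have $\OPT\le\OPT^+\le T$.

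\subsection{Quantum oracles and feedback}

\begin{definition}[Quantum oracles \cite{Su}]
The reward oracle and the consumption oracle of an arm are unitaries of the form
\[
|0\rangle\mapsto\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle|y(\omega)\rangle,
\]
where $y$ has the law of the arm's reward or of its consumption vector, respectively.
\end{definition}

The arm of each round is chosen classically. A pull permits one query to each oracle of that arm, possibly inverted or controlled. Quantum memory may be kept between rounds. Whatever queries are made, the pull is charged a fresh random outcome. We consider the two extremes for what the learner sees.
\begin{itemize}
\item \emph{Restricted feedback.} A pull is either \emph{measured} or \emph{coherent}. A measured pull reveals its outcome and permits no query. A coherent pull permits the queries and does not reveal its outcome.
\item \emph{Full feedback.} Every pull permits the queries and also reveals its outcome.
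\end{itemize}
Our upper bounds use restricted feedback and our lower bound allows full feedback. They therefore cover every intermediate convention, including that of \cite[Algorithm 1]{Su}. The lower bound does not apply if coherent pulls are charged their expected consumption, as in \cite{Senge}, because the learner can then switch off the noise.

\subsection{Moment estimation and block sums}

\begin{lemma}[Quantum mean estimation {\cite[Theorem 3.3]{CHJ}}]\label{lem:qme}
Given an oracle for a random vector in $[0,1]^D$, its mean can be estimated to $\ell_\infty$ error $\epsilon$, with probability at least $1-\delta$, using $(\sqrt D/\epsilon)\,\mathrm{polylog}(D/(\epsilon\delta))$ queries.
\end{lemma}

We apply this lemma to the reward, and to the vector of all $c_j$ and $c_jc_l$, where $\bm c\sim P_i$. It gives a number $q=\tO(d)$, with $q\ge1$, that has the following property. For $N\le2T$, any $N$ coherent pulls of arm $i$ yield estimates of $r_i$ and of all first and second moments of $P_i$. With probability at least $1-1/(mT^3)$, all of these are within $q/N$ of the truth.

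Let $P^{*k}$ be the law of a sum of $k$ independent samples from $P$. Let $\mathcal W_2(\mu,\nu)$ be the minimum of $(\E\|\bm X-\bm X'\|_2^2)^{1/2}$ over couplings of $\bm X\sim\mu$ and $\bm X'\sim\nu$.

\begin{lemma}[{\cite[Theorem 1.1]{Zhai}}]\label{lem:zhai}
Let $P$ be a law on $\mathbb R^d$ with mean zero and covariance $\Sigma$, supported in the Euclidean ball of radius $\beta$. Then $\mathcal W_2(P^{*k},\mathcal N(0,k\Sigma))\le5\sqrt d\,\beta(1+\ln k)$.
\end{lemma}

\begin{lemma}\label{lem:block}
Let $P,Q$ be laws on $[0,1]^d$ whose corresponding first and second moments differ by at most $2/k$. Then
\[
\mathcal W_2(P^{*k},Q^{*k})\le W:=15d(1+\ln k).
\]
\end{lemma}

\begin{proof}
The means of the two sums are within Euclidean distance $2\sqrt d$. By Lemma~\ref{lem:zhai}, each centered sum is within $5d(1+\ln k)$ of its Gaussian. The covariance matrices $\Sigma,\Sigma'$ of $P,Q$ differ by at most $6/k$ in each entry. The Powers--St{\o}rmer inequality \cite{PS} gives
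\[
\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\mathrm{tr}}\le6d^2/k.
\]
Generating both Gaussians from one standard normal vector shows that they are within $\sqrt6\,d$. The triangle inequality completes the proof.
\end{proof}

\section{Quantum BwK with Cube-Root Regret}\label{sec:upper}

\subsection{Algorithm}

The algorithm rounds every consumption coordinate up to a multiple of $1/T$, both in its observations and in its oracles. Rounding can only make the game end earlier, and it adds at most $1$ to the total of $T$ pulls. Through Section~\ref{sec:regret} and in Appendix~\ref{app:upper}, $P_i$ and $\bm C$ refer to the rounded consumption. Let $\mathbb G_k$ be the set of points of $[0,k]^d$ whose coordinates are multiples of $1/T$.

Set
\begin{equation}
k=\big\lceil(b^2T/m^2)^{1/3}\big\rceil,\qquad K=k+2,\qquad H=\lceil T/K\rceil.
\end{equation}
The horizon is divided in the proportions $1:k:1$. Phase~I explores for about $H$ rounds. Phase~II plays $H$ blocks of $k$ pulls, and treats its share of the budget as a soft constraint. Phase~III replays the choices of Phase~II for up to $H$ rounds. An overshoot in Phase~II only shortens Phase~III, so its cost is linear.

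\paragraph{Exploration}
Let $\mathcal X=\{\bm x\ge0:\sum_ix_i\le1\}$ and $\phi(\bm y)=\max\{0,y_1,\dots,y_d\}$. Define
\begin{equation}
v=\max\{\bm r^\top\bm x:\ \bm x\in\mathcal X,\ \bm C\bm x\le b\one\},\qquad
F(\bm x)=\bm r^\top\bm x-\tfrac2b\,\phi(\bm C\bm x-b\one).
\end{equation}
Phase~I has epochs $e=0,\dots,J$, where $J=\lceil\log_2H\rceil$. With $\Lambda=\ln(2dT)$, its parameters are
\begin{equation}
n_e=\frac{2^eH}{2^{J+1}-1},\qquad
N_{\min}=\Big\lceil\frac{64qk}b\Big\rceil,\qquad
\beta_e=\frac{3mq}{bn_e},\qquad
\gamma=\frac{\sqrt{T\Lambda}+10m}{bT}.
\end{equation}
Note that $\sum_en_e=H$, $n_0\le1$, and $n_J\ge H/2$.

\paragraph{Planning}
Suppose the last epoch pulls arm $i$ a total of $N_{J,i}$ times. Its estimates then have radius $w_i=q/N_{J,i}$. Let $r_i^L$ be the projection of $\hat r_i-w_i$ onto $[0,1]$. Let $Q_i$ be a law on $\mathbb G_1$ whose first and second moments are within $w_i$ of the estimates. If there is none, let $Q_i$ be any law on $\mathbb G_1$. The uncertainty set for a block of arm $i$ is
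\begin{equation}
\mathcal U_i=\big\{\text{laws }\nu\text{ on }\mathbb G_k:\ \mathcal W_2(\nu,Q_i^{*k})\le W,\ \ \|\mean\nu-k\mean Q_i\|_\infty\le2kw_i\big\}.
\end{equation}
For arm $0$, put $r_0^L=w_0=0$ and let $\mathcal U_0$ contain only the point mass at $\bm 0$.

The state $\bm y$ is the amount consumed so far in Phase~II. The allowed arms are $\mathcal A(\bm y)=\{0,\dots,m\}$ if $\|\bm y\|_\infty\le(k+\frac14)bH$, and $\mathcal A(\bm y)=\{0\}$ otherwise. The robust value functions are
\begin{equation}\label{eq:dp}
\begin{aligned}
V_H(\bm y)&=-\tfrac1b\,\phi(\bm y-kbH\one),\\
V_{h-1}(\bm y)&=\max_{i\in\mathcal A(\bm y)}\Big[kr_i^L+\min_{\nu\in\mathcal U_i}\E_{\bm X\sim\nu}V_h(\bm y+\bm X)\Big].
\end{aligned}
\end{equation}

\begin{algorithm}[ht]
\caption{Cube-Root Quantum BwK}\label{alg}
\tcp{Phase I: exploration of nearly optimal mixtures}
$\mathcal X_0\leftarrow\mathcal X$\;
\For{$e=0,\dots,J$}{
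Choose $\bm p_e\in\arg\max_{\bm p\in\mathcal X_e}\sum_i\ln(1+n_ep_i)$\;
Estimate each arm $i$ using $N_{e,i}=\lceil n_ep_{e,i}\rceil+N_{\min}$ coherent pulls\;
Let $\hat F_e$ be $F$ with $\bm r,\bm C$ replaced by these estimates\;
$\mathcal X_{e+1}\leftarrow\{\bm x\in\mathcal X_e:\ \hat F_e(\bm x)\ge\max_{\mathcal X_e}\hat F_e-2\beta_e-\gamma\}$\;
}
\tcp{Phase II: robust control in blocks}
Solve \eqref{eq:dp} and set $\bm Y_0\leftarrow\bm0$\;
\For{$h=1,\dots,H$}{
Let $i_h$ attain the maximum that defines $V_{h-1}(\bm Y_{h-1})$\;
Make $k$ measured pulls of $i_h$, and add their consumption to $\bm Y_{h-1}$ to get $\bm Y_h$\;
}
\tcp{Phase III: replay}
\For{$s=1,\dots,H$}{Draw $h$ uniformly from $[H]$ and pull $i_h$\;}
\end{algorithm}

\subsection{Time complexity}

We do not optimize the running time. Phase~I solves $\cO(\log T)$ concave programs over polytopes with $\cO(m+d\log T)$ constraints. Finding $Q_i$ is an LP. Each minimum in \eqref{eq:dp} is also an LP, whose variables are the entries of a coupling on $\mathbb G_k\times\mathbb G_k$. Phase~II thus solves $mT^{\cO(d)}$ LPs of size $T^{\cO(d)}$, which is polynomial for fixed $d$. Only Phase~I uses a quantum computer.

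\subsection{Regret analysis}\label{sec:regret}

For a sufficiently large absolute constant $c_0$, put
\[
\rho=\frac{mk}b+\sqrt H,\qquad A=c_0(J+1)(q+W+\Lambda)=\tO(d).
\]
The next three propositions assume
\begin{equation}\label{eq:side}
A\rho\le bH.
\end{equation}
They are proved in Appendix~\ref{app:upper}. In the analysis we let the algorithm run to completion even if the game ends, and count only the reward earned before the end.

Fix a policy $\pi^*$ that attains $\OPT^+$. Let $N_i^*$ be its number of pulls of arm $i$, and put $x_i^*=\E N_i^*/T$. Its rounded consumption is at most $(B+4m)\one$. We may regard $\pi^*$ as a randomized policy that sees only rounded consumption, since it can sample the rest of each outcome from the conditional law.

\paragraph{Regret analysis of Phase I}
Phase~I earns nearly the LP rate. It also estimates accurately the arms that $\pi^*$ uses often.

\begin{proposition}\label{prop:one}
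Phase~I makes at most $2H$ pulls. On an event $\mathcal E$ of probability at least $1-2/T^2$, determined by Phase~I, the following hold.
\begin{enumerate}
\item All estimates lie within their radii. Moreover, $w_i\le b/(64k)$ and $T\bm w^\top\bm x^*\le6kmq$.
\item The mean rewards of the arms pulled sum to at least $Hv-A\rho/b$.
\item The consumption of each resource is at most $bH+A\rho/8$.
\end{enumerate}
\end{proposition}

\paragraph{Regret analysis of Phase II}
The central step is that the robust program secures its share of the benchmark, although its adversary may change the distribution at every block.

\begin{proposition}\label{prop:two}
On $\mathcal E$, we have $P_i^{*k}\in\mathcal U_i$ for every $i$, and
\[
V_0(\bm0)\ge\frac kK\,\OPT^+-\cO(A^2\rho/b).
\]
\end{proposition}

\paragraph{Regret analysis of Phase III}
The replay turns the penalized value of Phase~II into reward under the hard stopping rule.

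\begin{proposition}\label{prop:three}
The expected reward of Algorithm~\ref{alg} satisfies
\[
\REW\ge Hv+\frac{k+1}K\,\OPT^+-\cO(A^2\rho/b).
\]
\end{proposition}

\paragraph{The expected regret upper bound}

\begin{theorem}[Main theorem, upper bound]\label{thm:upper}
With restricted feedback, Algorithm~\ref{alg} satisfies, on every instance,
\[
\OPT-\REW\ \le\ \OPT^+-\REW\ \le\ \tO\left(d^2\Big(\frac m{b^2}+\frac{(mT)^{1/3}}{b^{4/3}}\Big)\right).
\]
\end{theorem}

\begin{proof}
The choice of $k$ gives $\rho\le m/b+2(mT/b)^{1/3}+1$. It therefore suffices to show that $\OPT^+-\REW=\cO(A^2\rho/b)$.

If \eqref{eq:side} holds, this follows from Proposition~\ref{prop:three}. Indeed, \eqref{eq:optv} below gives $Hv\ge Tv/K\ge(\OPT^+-4m/b)/K$.

Suppose that \eqref{eq:side} fails. If $k\ge2$, then $k^3m^2\le8b^2T\le16b^2kH$, so $mk/b\le4\sqrt H$. Hence $bH<A\rho\le5A\sqrt H$, and $k\le4b\sqrt H\le20A$. The bound $k\le20A$ also holds if $k=1$. Therefore $\OPT^+\le T\le3kH\le60A^2\rho/b$.
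\end{proof}

\subsection{Arbitrary budgets}

The dependence on $b$ can be removed. We merge consecutive pulls of an arm until they consume a logarithmic amount of some resource. The merged instance has budget-to-horizon ratio $\Omega(1/d)$, and Theorem~\ref{thm:upper} applies to it. Appendix~\ref{app:general} gives the details.

\begin{theorem}[Arbitrary budgets]\label{thm:general}
There is an algorithm with restricted feedback that knows only $m,d,B,T$ and has regret at most
\[
\tO\left(d^4\Big(1+\frac{\LP}B\Big)\big(m+(mB)^{1/3}\big)\right).
\]
\end{theorem}

\section{Lower Bound for Quantum BwK}

\subsection{Hard instances}\label{sec:hard}

Let $B$ be an integer and let $T\ge2B$. There are ten resources: time, a \emph{counter}, and one resource for each $\bm s\in\{\pm1\}^3$. There is one safe arm and there are $m-1$ noisy arms.
\begin{itemize}
\item The safe arm earns $1/2$. It consumes none of the counter and exactly $1/2$ of each resource $\bm s$.
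\item Noisy arm $i$ consumes one unit of the counter. It draws $\bm z$ uniformly from $\{\pm1\}^3$ and consumes $1/2+\bm s^\top\bm z/6$ of each resource $\bm s$. Its reward is an independent Bernoulli variable with mean $1/2+\theta_i/6$, where $|\theta_i|\le1$.
\end{itemize}
The reward oracle for mean $\mu$ rotates a qubit by the angle $\arcsin\sqrt\mu$ and copies it to the reward register with a CNOT. The other oracles do not depend on the $\theta_i$.

Let $\bm S_n$ be the sum of the vectors $\bm z$ from the first $n$ noisy pulls. Its coordinates are independent simple random walks. After $t$ pulls, of which $n$ are noisy, all budgets are respected exactly when
\begin{equation}\label{eq:feas}
n\le B\quad\text{and}\quad t\le2B-\|\bm S_n\|_1/3.
\end{equation}
So a noisy pull earns a premium $\theta_i/6$, and the final position of the walk costs about $\|\bm S_n\|_1/6$. The break-even premium is
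\begin{equation}
\theta^*=\min_{1\le N\le B}\frac{\E\|\bm S_N\|_1}{\E N}\ \le\ \frac{\E\|\bm S_B\|_1}B\ \le\ \frac3{\sqrt B}.
\end{equation}
The minimum is over the finitely many stopping times of the walk with values in $[B]$. Fix a minimizer $N^*$.

A \emph{stopping rule} is a stopping time $N\in\{0,\dots,B\}$ that may also use randomness independent of the walk. Its loss is
\[
\ell(N)=\E\big[\|\bm S_N\|_1-\theta^*N\big].
\]
Conditioning on the extra randomness shows that $\ell(N)\ge0$. By construction, $\ell(N^*)=0$.

\subsection{Regret analysis}

The statements below are proved in Appendix~\ref{app:lower}. Define
\[
g(t,\bm x)=\min\{\|\bm x\|_\infty,\sqrt B\}-168\,t/\sqrt B.
\]
If a rule stops where $g$ is positive, it can be improved by starting a new copy of $N^*$. The reason is that the new noise partly cancels the old.

\begin{proposition}[Cost of stopping]\label{prop:restart}
Every stopping rule $N$ satisfies
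\[
\ell(N)\ge\frac{\E N^*}{56B}\,\E\big[g(N,\bm S_N)_+\big].
\]
\end{proposition}

In three dimensions, the walk is unlikely to return early to the region where stopping is cheap.

\begin{proposition}[Transience]\label{prop:trans}
There is an absolute constant $C_1$ such that, for $0<\delta\le1/13$ and every integer $n\ge\delta^{-2}$,
\[
\PP\big(\exists\,t\in[n,\delta^2B]:\ g(t,\bm S_t)<\delta\sqrt n\big)\le C_1\delta.
\]
\end{proposition}

Applying these two facts to $N^*$ itself shows that the break-even policy runs for a long time.

\begin{proposition}\label{prop:long}
There is an absolute constant $\kappa>0$ such that $\E N^*\ge\kappa B$ for all sufficiently large $B$.
\end{proposition}

A premium of $\theta^*+\epsilon$ is therefore worth $\Omega(\epsilon B)$. With premium $\theta^*-\epsilon$, making $n$ noisy pulls with constant probability costs $\Omega(\min\{\sqrt n,\epsilon B\})$. Finding one good arm among the noisy arms takes $\Omega(m/\epsilon)$ pulls. Balancing these quantities gives the theorem.

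\begin{theorem}[Main theorem, lower bound]\label{thm:lower}
There are absolute constants $c,B_0>0$ such that the following holds. Let $B\ge B_0$ be an integer, and let $T\ge2B$, $2\le m\le B$, and $d\ge10$. For every quantum algorithm with full feedback, there is an instance with $B\le\LP\le2B$ on which
\[
\OPT-\REW\ge c\,\big(m+(mB)^{1/3}\big).
\]
\end{theorem}

\section{Conclusion}

For a fixed number $d\ge10$ of resources and proportional budgets, quantum oracles reduce the minimax regret of BwK from $\sqrt{mT}$ to $m+(mT)^{1/3}$, up to logarithms. The remaining polynomial cost comes from the noise that exploration leaves in the inventory. Several questions remain open.
\begin{itemize}
\item How many resources are needed for the exponent $1/3$? Our lower bound uses a transient walk, and it does not cover a single resource besides time.
\item What is the optimal dependence on $d$, and on $\LP/B$ when this ratio is far from $1$?
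\item Can regret $o(\sqrt T)$ be achieved in time polynomial in $d$ as well as in $m$ and $T$?
\end{itemize}

\appendix

\section{Proofs for the Cube-Root Algorithm}\label{app:upper}

We use the maximal Azuma--Hoeffding inequality in the following form. Consider at most $n$ adaptively chosen pulls. Except with probability $2de^{-2\Lambda}\le1/T^2$, every partial sum of their consumption is within $\sqrt{n\Lambda}$, in $\ell_\infty$, of the sum of the conditional means.

\subsection{Proof of Proposition~\ref{prop:one}}

\paragraph{The function $F$}
Let $\bm x\in\mathcal X$ and $u=\phi(\bm C\bm x-b\one)$. The vector $\bm x\,b/(b+u)$ is feasible for the program that defines $v$, and $v\le1$. Hence
\begin{equation}\label{eq:pen}
\bm r^\top\bm x\le v+u/b,\qquad F(\bm x)\le v-u/b.
\end{equation}
In particular, $\max_{\mathcal X}F=v$.

We have $\bm r^\top\bm x^*=\OPT^+/T$ and $\bm C\bm x^*\le(b+4m/T)\one$. Together with \eqref{eq:pen}, this gives the upper bound in
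\begin{equation}\label{eq:optv}
Tv-\sqrt{T\Lambda}/b-2\ \le\ \OPT^+\ \le\ Tv+4m/b.
\end{equation}
For the lower bound, draw $(T-\lceil\sqrt{T\Lambda}/b\rceil)_+$ arms independently from a mixture that attains $v$. Stop if some resource exceeds $B$. This happens with probability at most $1/T^2$, so it loses at most $1$ in expectation.

It follows that $F(\bm x^*)\ge\OPT^+/T-8m/(bT)\ge v-\gamma$.

\paragraph{The number of pulls}
In addition to $\sum_e\sum_in_ep_{e,i}\le H$, Phase~I makes at most
\begin{equation}\label{eq:extra}
(J+1)m(N_{\min}+1)\le66(J+1)q\,mk/b\le A\rho/32
\end{equation}
pulls. By \eqref{eq:side}, the total is at most $2H$.

Let $\mathcal E$ be the event that all estimates lie within their radii and that the consumption of Phase~I is within $\sqrt{2H\Lambda}$ of the sum of its conditional means. A union bound gives $\PP(\mathcal E)\ge1-2/T^2$. Assume $\mathcal E$ from now on.

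\paragraph{The design}
Each $\hat F_e$ is concave and continuous, so each $\mathcal X_e$ is nonempty, convex, and compact. For $\bm x\in\mathcal X_e$, first-order optimality of $\bm p_e$ gives
\[
\sum_i\frac{n_ex_i}{1+n_ep_{e,i}}\le\sum_i\frac{n_ep_{e,i}}{1+n_ep_{e,i}}\le m.
\]
Since $N_{e,i}\ge1+n_ep_{e,i}$, every $\bm x\in\mathcal X_e$ satisfies
\begin{equation}\label{eq:design}
\sum_ix_i\,\frac q{N_{e,i}}\le\frac{mq}{n_e},\qquad
|\hat F_e(\bm x)-F(\bm x)|\le\Big(1+\frac2b\Big)\frac{mq}{n_e}\le\beta_e.
\end{equation}
In particular, $\max_{\mathcal X_e}\hat F_e\le v+\beta_e$. By induction, no $\bm x$ with $F(\bm x)\ge v-\gamma$ is ever eliminated. So every $\mathcal X_e$ contains $\bm x^*$ and a maximizer of $F$. It follows that $F\ge v-4\beta_e-\gamma$ on $\mathcal X_{e+1}$.

Apply \eqref{eq:design} to $\bm x^*$ with $e=J$. This gives $T\bm w^\top\bm x^*\le2mqT/H\le6kmq$. Also $w_i\le q/N_{\min}\le b/(64k)$. This proves item 1.

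\paragraph{Reward and consumption}
Put $\mathcal L=\sum_en_e(v-F(\bm p_e))$. Use $n_0\le1$ and $v-F\le3/b$ for the first epoch, and $4n_e\beta_{e-1}=24mq/b$ for the others. Since $H\le T$,
\[
b\mathcal L\le3+24Jmq+bH\gamma\le3+24Jmq+\sqrt{H\Lambda}+10m\le A\rho/32.
\]
The mean rewards sum to at least $\sum_en_eF(\bm p_e)=Hv-\mathcal L$, which proves item 2.

By \eqref{eq:pen}, $\sum_en_e\bm C\bm p_e\le(bH+b\mathcal L)\one$. Adding the extra pulls \eqref{eq:extra} and the deviation $\sqrt{2H\Lambda}\le A\rho/32$ proves item 3. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Fix an outcome of Phase~I in $\mathcal E$. The first and second moments of $P_i$ and $Q_i$ differ by at most $2w_i\le2/k$. Lemma~\ref{lem:block} then gives $P_i^{*k}\in\mathcal U_i$. Consequently, every $\nu\in\mathcal U_i$ satisfies
\begin{equation}\label{eq:close}
\mathcal W_2(\nu,P_i^{*k})\le2W,\qquad\|\mean\nu-k\bm C_i\|_\infty\le4kw_i.
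\end{equation}

For every $h$, $\bm y$, and $i$, including $i\notin\mathcal A(\bm y)$, fix a law $\nu_{h,\bm y,i}$ that attains the minimum in \eqref{eq:dp}. With these transition laws, \eqref{eq:dp} is the Bellman equation of an ordinary Markov decision process (MDP). Its payoff is
\begin{equation}\label{eq:payoff}
\Pi=\sum_{h=1}^Hkr^L_{i_h}-\frac1b\,\phi(\bm Y_H-kbH\one).
\end{equation}
Hence $V_0(\bm0)\ge\E\Pi$ for every randomized, history-dependent strategy in this MDP that respects $\mathcal A$. The strategy is used only in the analysis, so it may depend on the true $P_i$. We first construct one that ignores $\mathcal A$, and then repair it.

\paragraph{Simulating the optimal policy}
Run $\pi^*$, serving its pulls from one buffer of samples for each arm. When it needs a sample from an empty buffer, it makes a \emph{request}. Suppose that the $h$-th request is for arm $i$, where $h\le H$. Proceed as follows.
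\begin{enumerate}
\item Play $i_h=i$ in the MDP, and observe $\bm X_h\sim\nu:=\nu_{h,\bm Y_{h-1},i}$.
\item Given $\bm X_h$, sample $\bm X_h'$ from an optimal $\mathcal W_2$ coupling of $\nu$ and $P_i^{*k}$.
\item Sample $\bm c_1,\dots,\bm c_k$ from $P_i^{\otimes k}$, conditioned on having sum $\bm X_h'$.
\item Draw $\bm c_{k+1},\bm c_{k+2}$ independently from $P_i$, and place all $K$ samples in the buffer. Let $\bm G_h$ be their sum.
\end{enumerate}
Requests after the $H$-th receive $K$ fresh samples. If $\pi^*$ finishes after fewer than $H$ requests, play arm $0$ in the remaining steps and put $\bm G_h=\bm0$.

Conditionally on the entire past, each new batch has law $P_i^{\otimes K}$. So the simulated run of $\pi^*$ has exactly its true distribution.

There are $\sum_i\lceil N_i^*/K\rceil\le H+m$ requests in total. Let $M_i$ be the number of $h\le H$ with $i_h=i$. At most $m$ requests come after the $H$-th, and each buffer ends with fewer than $K$ unused samples. Therefore
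\begin{equation}\label{eq:counts}
KM_i\le N_i^*+K,\qquad
\sum_i(N_i^*-KM_i)_+\le mK,\qquad
\sum_h\bm G_h\le(B+4m+mK)\one.
\end{equation}

\paragraph{Reward}
We have $r_i-2w_i\le r_i^L$ and $0\le r_i^L\le1$. By \eqref{eq:counts} and Proposition~\ref{prop:one},
\begin{equation}\label{eq:simrew}
\E\sum_hkr_{i_h}^L\ \ge\ \frac kK\sum_ir_i^L\,\E N_i^*-mk\ \ge\ \frac kK\,\OPT^+-12kmq-mk.
\end{equation}

\paragraph{Consumption}
Write
\[
\bm X_h=\frac kK\bm G_h+\bm u_h+\bm Z_h,\qquad \bm u_h=\mean\nu-k\bm C_{i_h},
\]
where all terms vanish if $i_h=0$. The $\bm Z_h$ are martingale differences. Moreover,
\[
\bm X_h-\frac kK\bm G_h=(\bm X_h-\bm X_h')+\Big[\frac2K\sum_{l\le k}\bm c_l-\frac kK(\bm c_{k+1}+\bm c_{k+2})\Big].
\]
The bracket has conditional mean zero and variance at most $1/2$ in each coordinate. Centering does not increase a second moment, so \eqref{eq:close} gives $\E\|\bm Z_h\|_2^2\le(2W+\sqrt d)^2\le9W^2$. By Doob's inequality, $\Xi=\max_{h\le H}\|\sum_{l\le h}\bm Z_l\|_2$ satisfies
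\begin{equation}\label{eq:doob}
\E\,\Xi^2\le36W^2H.
\end{equation}

Let $\Delta=\sum_h\|\bm u_h\|_\infty$. By \eqref{eq:close}, $\Delta\le4k\sum_iM_iw_i$. Proposition~\ref{prop:one} and \eqref{eq:counts} give two bounds:
\[
\Delta\le bH/16\quad\text{surely},\qquad
\E\Delta\le4T\bm w^\top\bm x^*+4K\sum_iw_i\le25kmq.
\]
Since $B/K\le bH$, the last inequality in \eqref{eq:counts} shows that, for every $h$,
\begin{equation}\label{eq:Y}
\bm Y_h\le(kbH+5mk+\Delta+\Xi)\one.
\end{equation}
The expected penalty in \eqref{eq:payoff} is therefore at most
\begin{equation}\label{eq:simpen}
\big(5mk+25kmq+6W\sqrt H\big)/b.
\end{equation}

\paragraph{Respecting the allowed arms}
Modify the strategy so that it plays arm $0$ forever once $\|\bm Y_h\|_\infty>(k+\frac14)bH$. The modified strategy respects $\mathcal A$. Consumption is nonnegative, so its penalty is no larger.

By \eqref{eq:side}, $5mk\le bH/16$. So \eqref{eq:Y} shows that the modification takes effect only if $\Xi>bH/8$. By \eqref{eq:doob}, this has probability $\cO(W^2/(b^2H))$. On that event at most $kH$ reward is lost. The expected loss is thus $\cO(kW^2/b^2)=\cO(W^2\rho/b)$. Combining this with \eqref{eq:simrew} and \eqref{eq:simpen} proves the proposition. \qed

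\subsection{Proof of Proposition~\ref{prop:three}}

From here on, $i_h$, $\bm Y_h$, and $\Pi$ refer to the actual run of the algorithm. On $\mathcal E$, the true block laws belong to the sets $\mathcal U_i$. Backward induction in \eqref{eq:dp} then gives
\begin{equation}\label{eq:robust}
\E[\Pi\mid\text{Phase I}]\ge V_0(\bm0).
\end{equation}

Let $p_i$ be the fraction of the $H$ blocks that use arm $i$, and let $D=\phi(\bm Y_H-kbH\one)$. Let $\mathcal E'$ be the event that $\mathcal E$ holds together with the following two bounds.
\begin{itemize}
\item $\|\bm Y_H-kH\bm C\bm p\|_\infty\le\sqrt{kH\Lambda}$.
\item For every $s\le H$, the first $s$ steps of Phase~III consume at most $s\bm C\bm p+\sqrt{H\Lambda}\,\one$.
\end{itemize}
Then $\PP(\mathcal E')\ge1-4/T^2$. We argue on $\mathcal E'$, and use $B=bT\ge(k+2)bH-bK$.

\paragraph{The game survives Phase II}
The definition of $\mathcal A$ ensures that $\|\bm Y_H\|_\infty\le(k+\frac14)bH+k$. So the first two phases consume at most $(k+\frac54)bH+A\rho/8+k$ of each resource. This is at most $B$, by \eqref{eq:side} and $k+bK\le A\rho/8$.

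\paragraph{The length of Phase III}
We have $H\bm C\bm p\le(bH+D/k+\sqrt{H\Lambda})\one$. After $s\le H$ steps of Phase~III, the total consumption of each resource is therefore at most
\[
(bH+A\rho/8)+(kbH+D)+\big(bs+D/k+2\sqrt{H\Lambda}\big).
\]
This is at most $B$ whenever
\[
s\le s_0:=H-\frac{(1+1/k)D+A\rho}b.
\]
Hence at least $s_0-1$ steps of Phase~III are completed.

\paragraph{The reward}
Credit each step with its conditional mean reward. This is $r_i$ for a pull of arm $i$ in the first two phases, and $\bm r^\top\bm p\in[0,1]$ for a step of Phase~III. By optional stopping, $\REW+1$ is at least the expected credit up to and including the step at which the game ends.

On $\mathcal E'$ we have $kH\bm r^\top\bm p-D/b\ge\Pi$. So the credit is at least
\[
Hv-\frac{A\rho}b+(kH+s_0-1)\,\bm r^\top\bm p
\ \ge\ \Psi:=Hv+\Big(1+\frac1k\Big)\Pi-\frac{2A\rho}b-1.
\]
Off $\mathcal E'$ the credit is nonnegative. Also, $\Psi\le KH\le4T$ always. Hence
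\[
\REW\ge\E[\Psi\,1_{\mathcal E'}]-1\ge\E[\Psi\,1_{\mathcal E}]-\cO(1).
\]
The proposition now follows from \eqref{eq:robust}, Proposition~\ref{prop:two}, and $\PP(\mathcal E)\ge1-2/T^2$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $L=\LP/B$ and $\bar c_i=\|\bm C_i\|_\infty\ge b$. Using arm $i$ alone, with weight $B/\bar c_i$, is feasible for the LP. Hence $r_i\le L\bar c_i$. Every policy consumes at most $B+1$ of each resource, so $\OPT\le L(B+1)$.

Put $\Gamma=200\ln(2mdT)$. If $B\le100m\Gamma$, the last bound proves the theorem. Assume that $B>100m\Gamma$.

We use the following Chernoff bound. Let $X$ be a sum of independent $[0,1]$ variables, with $\E X=\mu$. Then
\begin{equation}\label{eq:chern}
\mu/2-\Gamma/10\le X\le2\mu+\Gamma/10,
\end{equation}
except with probability $2e^{-\Gamma/10}=2(2mdT)^{-20}$.

\paragraph{Calibration}
For each arm $i$, make measured pulls until they have consumed at least $\Gamma$ of some resource. Let $s_i$ be their number. The time resource ensures that $s_i\le T$. Calibration uses at most $m(\Gamma+1)$ of each budget. Let $U$ be the larger of $\Gamma$ and the greatest total reward that one arm earned during calibration.

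Apply \eqref{eq:chern} to all arms, all coordinates of the outcome, and all sample sizes up to $T$. With probability at least $1-1/T$,
\begin{equation}\label{eq:cal}
0.45\,\Gamma\le s_i\bar c_i\le3\Gamma,\qquad s_ir_i\le3U,\qquad U\le(1+6L)\Gamma.
\end{equation}
Failure contributes at most $1$ to the regret, so we condition on \eqref{eq:cal}.

\paragraph{The merged instance}
A \emph{merged pull} of arm $i$ consists of $s_i$ pulls. Call it \emph{regular} if its reward is at most $8U$ and its largest consumption coordinate lies in $[\Gamma/8,8\Gamma]$. By \eqref{eq:chern} and \eqref{eq:cal}, it is irregular with probability at most $2(d+1)(2mdT)^{-20}$.

In the merged instance, rewards are divided by $8U$ and consumption is divided by $8\Gamma$. Both are truncated at $1$. The budget and horizon are
\[
B'=\frac B{8\Gamma}-m,\qquad T'=\Big\lceil\frac{16dB}\Gamma\Big\rceil,
\]
and we add a new time resource for $T'$. Then $1\le B'\le T'$ and $B'/T'=\Omega(1/d)$.

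The oracles of a merged pull are implemented by $s_i$ coherent pulls. We apply the original oracle to $s_i$ registers and compute the truncated sum reversibly.

Run Algorithm~\ref{alg} on the merged instance, and let $\REW'$ be its expected reward there. Note that $m(\Gamma+1)+8\Gamma B'\le B$. If all merged pulls are regular, every merged pull that is rewarded in the merged game is therefore completed in the real game. A union bound over at most $T'+1$ merged pulls gives
\[
\REW\ge8U\cdot\REW'-\cO(1).
\]

\paragraph{The benchmark}
In the merged instance, simulate an optimal policy for the original instance. Serve its pulls from buffers, and refill an empty buffer by a merged pull. The individual outcomes are sampled from their conditional law given the merged outcome. Stop after the first irregular merged pull.

All merged pulls of an arm except its last are regular and fully used by the simulated policy. Over all arms, these consume at most $B+1$ of each original resource. So the number of merged pulls is at most $8d(B+1)/\Gamma+m\le T'$. Their scaled consumption is at most $(B+1)/(8\Gamma)+m\le B'+3m$.

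This policy is admissible for the benchmark $\OPT^+$ of the merged instance, which we denote by $\OPT'^+$. Hence $8U\cdot\OPT'^+\ge\OPT-\cO(1)$. Theorem~\ref{thm:upper} now gives
\[
\OPT-\REW\le8U\cdot\tO\Big(d^2\big(md^2+(mdB)^{1/3}d^{4/3}\big)\Big)+\cO(1).
\]
Substituting $U\le(1+6L)\Gamma$ completes the proof. \qed

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:restart}}

Fix $(t,\bm x)$ with $g(t,\bm x)>0$. Then $t<B/2$. Let $N'=\min\{N^*,B-t\}$ and $a=\E N'$. Since $N'\ge N^*/2$, we have $a\ge\E N^*/2$.

\paragraph{The cost of truncation}
The process $\|\bm S_n\|_1$ is a submartingale, and $\ell(N^*)=0$. Hence
\begin{equation}\label{eq:trunc}
\ell(N')\le\theta^*\,\E[N^*-N']\le\theta^*t\,\PP(N'\ge B/2)\le\frac{6ta}{B^{3/2}}.
\end{equation}

\paragraph{The gain from cancellation}
Choose a coordinate in which $\|\bm x\|_\infty$ is attained, and let $U_n$ be that coordinate of the walk. Optional stopping gives $\E U_{N'}^2=a$ and
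\[
\E U_{N'}^4=\E\sum_{n<N'}(6U_n^2+1)\le6\sum_{n<B}\E U_{n\wedge N'}^2+a\le7Ba.
\]
Let $y=\min\{\|\bm x\|_\infty,\sqrt B\}$. Every real $u$ satisfies
\[
\min\{y,|u|\}\ge y\Big(\frac{u^2}{14B}-\frac{u^4}{(14B)^2}\Big).
\]
Indeed, the right side is nonpositive if $u^2\ge14B$. Otherwise it is at most $y|u|/\sqrt{14B}\le\min\{y,|u|\}$. Taking expectations gives
\begin{equation}\label{eq:cancel}
\E\min\{y,|U_{N'}|\}\ge\frac{ya}{28B}.
\end{equation}

\paragraph{Restarting}
Suppose that $N$ stops at $(t,\bm x)$. Draw a uniform sign $\sigma$, and continue by applying the rule $N'$ to the fresh walk $\bm S'_n=\sigma(\bm S_{t+n}-\bm S_t)$. This walk is independent of $\sigma$, and the final position is $\bm x+\sigma\bm S'_{N'}$.

Use the identity
\[
\tfrac12\big(|x+u|+|x-u|\big)=|x|+|u|-\min\{|x|,|u|\}
\]
in each coordinate. By \eqref{eq:trunc} and \eqref{eq:cancel}, continuing changes the conditional loss by at most
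\[
\ell(N')-\frac{ya}{28B}\ \le\ -\frac a{28B}\,g(t,\bm x)\ \le\ -\frac{\E N^*}{56B}\,g(t,\bm x).
\]
Continue in this way whenever $g(N,\bm S_N)>0$. The result is again a stopping rule, so its loss is nonnegative. This is the claimed inequality. \qed

\subsection{Proofs of Propositions~\ref{prop:trans} and~\ref{prop:long}}

We start with a standard estimate of Dvoretzky--Erd\H{o}s type \cite{DE}. For $a\ge1$ and every integer $s\ge1$,
\begin{equation}\label{eq:DE}
\PP\big(\exists\,t\ge s:\ \|\bm S_t\|_\infty\le a\big)=\cO(a/\sqrt s).
\end{equation}
To prove it, note that $\PP(\|\bm S_t\|_\infty\le4a)=\cO(a^3t^{-3/2})$, because the coordinates are independent. So the expected number of times $t\ge s$ with $\|\bm S_t\|_\infty\le4a$ is $\cO(a^3/\sqrt s)$. Now start from a point of norm at most $a$. By Chebyshev's inequality, after each of $0,\dots,\lfloor a^2\rfloor$ further steps the norm is at most $4a$ with probability at least $2/3$. The same expectation is therefore at least $2a^2/3$ times the probability in \eqref{eq:DE}.

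\paragraph{Proof of Proposition~\ref{prop:trans}}
For $n\le t\le\delta^2B$, we have $\delta\sqrt n+168t/\sqrt B\le169\delta^2\sqrt B\le\sqrt B$. Hence $g(t,\bm S_t)<\delta\sqrt n$ implies
\[
\|\bm S_t\|_\infty\le\delta\sqrt n+168t/\sqrt B.
\]
Cover the time range by intervals $[s,2s]$ with $s=2^jn\le\delta^2B$. On each, apply \eqref{eq:DE} with $a=\delta\sqrt n+336s/\sqrt B\ge1$. The total probability is at most
\[
\sum_{j\ge0:\ 2^jn\le\delta^2B}\cO\big(\delta2^{-j/2}+\sqrt{2^jn/B}\big)=\cO(\delta).
\]
This proves the proposition. \qed

\paragraph{Proof of Proposition~\ref{prop:long}}
Since $\ell(N^*)=0$ and $\E N^*\ge1$, Proposition~\ref{prop:restart} shows that $g(N^*,\bm S_{N^*})\le0$ almost surely.

The sum $\sum_t\PP(\bm S_t=\bm0)$ is finite. So the walk never returns to $\bm0$ with some probability $p_0>0$. Choose $\delta_0\le1/13$ with $C_1\delta_0\le p_0/2$, and put $n_0=\lceil\delta_0^{-2}\rceil$. Assume that $\sqrt B>168n_0$.

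If the walk never returns, then $g(t,\bm S_t)>0$ for $1\le t\le n_0$. By Proposition~\ref{prop:trans}, with probability at least $p_0/2$ we have $g(t,\bm S_t)>0$ for all $1\le t\le\delta_0^2B$. On this event $N^*>\delta_0^2B$. So we may take $\kappa=p_0\delta_0^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Resources beyond the first ten are left unused. In the instances of Section~\ref{sec:hard}, every arm consumes $1/2$ of each resource $\bm s$ in expectation, and the safe arm alone earns $B$. Thus $B\le\LP\le2B$.

\paragraph{From algorithms to stopping rules}
Fix an algorithm and an instance. Let $N$ be the number of noisy pulls, including the final pull, capped at $B$. Let $N_i$ be the number of these $N$ pulls that use arm $i$.

The law of each measurement outcome is determined by the instance and the classical history. So the run can be generated from the walk and an independent sequence of uniform random variables. The $n$-th step of the walk is used only after the $n$-th noisy pull has been chosen. Thus $N$ is a stopping rule.

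Let $\tau$ be the total number of pulls. Condition \eqref{eq:feas} holds after $\tau-1$ pulls, and one step changes $\|\bm S_n\|_1$ by at most $3$. Hence $\tau\le2B+2-\|\bm S_N\|_1/3$. Optional stopping gives
\begin{equation}\label{eq:rewup}
\REW\le B+2+\frac16\,\E\Big[\sum_i\theta_iN_i-\|\bm S_N\|_1\Big].
\end{equation}

An informed policy can pull noisy arm $i$ until time $N^*$ and then use the safe arm. No budget is exceeded in the first $B$ pulls. By \eqref{eq:feas}, this policy completes $\lfloor2B-\|\bm S_{N^*}\|_1/3\rfloor$ pulls. An informed policy can also use only the safe arm. Therefore
\begin{equation}\label{eq:optlow}
\OPT\ge B,\qquad\OPT\ge B-\frac12+\frac16(\theta_i-\theta^*)\,\E N^*.
\end{equation}

\paragraph{The instances}
Let $\delta=\min\{1/13,\ \kappa/(2C_1+4)\}$ and $m'=m-1$. Put
\[
R=(m'B)^{1/3},\qquad n=\lceil R^2\rceil,\qquad u=\Big\lceil\frac n{\delta m'}\Big\rceil,\qquad\epsilon=\frac\delta u.
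\]
Since $m'\le n\le2R^2$, we have
\begin{equation}\label{eq:params}
u\le\frac{4B}{\delta R},\qquad\epsilon B\ge\frac{\delta^2R}4.
\end{equation}
For large $B$, we also have $n\ge\delta^{-2}$ and $|\theta^*\pm\epsilon|\le1$.

In instance $I_0$, every noisy arm has premium $\theta^*-\epsilon$. For $i\in[m']$, instance $I_i$ raises the premium of noisy arm $i$ to $\theta^*+\epsilon$. Write $\PP_i$ and $\E_i$ for probability and expectation on $I_i$. Let $\mathcal R$ be the largest regret of the algorithm on these $m$ instances, and put $\mathcal R'=6\mathcal R+15$.

\paragraph{Few noisy pulls on $I_0$}
On $I_0$, \eqref{eq:rewup} and \eqref{eq:optlow} give $\ell(N)+\epsilon\,\E_0N\le\mathcal R'$. Both terms are nonnegative. By Markov's inequality and Propositions~\ref{prop:restart} and~\ref{prop:long},
\[
\PP_0(N>\delta^2B)\le\frac{\mathcal R'}{\epsilon\delta^2B},\qquad
\PP_0\big(g(N,\bm S_N)\ge\delta\sqrt n\big)\le\frac{56\mathcal R'}{\kappa\delta\sqrt n}.
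\]
If $N\ge n$ and neither event occurs, then the event of Proposition~\ref{prop:trans} occurs. Since $\delta$ and $\kappa$ are absolute constants, \eqref{eq:params} yields
\[
\PP_0(N\ge n)\le C_1\delta+\cO(\mathcal R'/R).
\]
When $N<n$, at most $n/u\le\delta m'$ arms have $N_i\ge u$. By averaging, some arm $i$ satisfies
\begin{equation}\label{eq:null}
\PP_0(N_i\ge u)\le(C_1+1)\delta+\cO(\mathcal R'/R).
\end{equation}

\paragraph{Many pulls of arm $i$ on $I_i$}
On $I_i$ we have $\sum_j\theta_jN_j\le\theta^*N+\epsilon N_i$ and $\ell(N)\ge0$. So \eqref{eq:rewup} gives $\REW\le B+2+\epsilon\,\E_iN_i/6$. By \eqref{eq:optlow} and Proposition~\ref{prop:long},
\[
\epsilon(\kappa B-\E_iN_i)\le\mathcal R'.
\]
Also $\E_iN_i\le u+B\,\PP_i(N_i\ge u)$. Using \eqref{eq:params},
\begin{equation}\label{eq:alt}
\PP_i(N_i\ge u)\ge\kappa-\frac4{\delta R}-\cO(\mathcal R'/R).
\end{equation}

\paragraph{The two instances are hard to distinguish}
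We use the hybrid argument \cite{BBBV}. The instances $I_0$ and $I_i$ differ only in the mean reward of arm $i$. The two means lie in $[1/3,2/3]$ and differ by $\epsilon/3$. On this interval, the derivative of $\arcsin\sqrt\mu$ is less than $3/2$. So the two reward oracles differ by at most $\epsilon/2$ in operator norm, and so do their inverses and controlled versions. The laws of the observed reward differ by $\epsilon/3$ in total variation.

Hence replacing one pull of arm $i$ in $I_0$ by the same pull in $I_i$ changes the probability of any later event by at most $\epsilon$. The event $\{N_i\ge u\}$ is decided by a run that is halted at the $u$-th pull of arm $i$. Replacing these pulls one at a time gives
\[
|\PP_i(N_i\ge u)-\PP_0(N_i\ge u)|\le u\epsilon=\delta.
\]
Together with \eqref{eq:null} and \eqref{eq:alt}, this shows that
\[
\frac\kappa2\ \le\ \kappa-(C_1+2)\delta\ \le\ \frac4{\delta R}+\cO(\mathcal R'/R).
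\]
For sufficiently large $B_0$, it follows that $\mathcal R=\Omega(R)=\Omega((mB)^{1/3})$.

\paragraph{The term linear in $m$}
Consider a second family of instances. Every arm consumes one unit of the counter and nothing else except time. One uniformly random arm always earns $1$, and the others always earn $0$. Then $\OPT=\LP=B$.

Until the good arm is first pulled, the run coincides with the run on the instance where all rewards are zero. In that run, the arms are first pulled at distinct times, if at all. Since $m\le B$, the regret averaged over the choice of the good arm is at least $(m-1)/2$.

Taking the worse of the two families proves the theorem. \qed

\end{document}
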